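# Starved Skills: Nearly Linear Regret of Thompson-Sampled Context Allocation in a Fixed Library

Claude

*Autonomous unpublished manuscript*

## Abstract

SkillSmith divides a context window among skills by feeding posterior draws to a Hedge update. Its ascent guarantee assumes exact fitness, and its consistency result assumes a fixed retrieval distribution. We ask what survives once the allocation decides which skills are observed. We fix the library and the hyperparameters, switch retirement off, and take Gaussian scores with known baseline and variance.

For two equal-cost skills competing for one slot, with no slack share and any positive forgetting rate, the worse skill is loaded in
$$T\exp\!\big(-(\chi+o(1))\sqrt{\log\log T}\big)$$
of the first $T$ rounds in expectation. The constant $\chi$ is explicit and depends on neither the step size nor the priors. Standard bandit algorithms make $O(\log T)$ mistakes on the same readings.

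In a main-effects version of the loop with any number of skills, every maximal feasible set captures the window until round $T$ with probability at least inverse polylogarithmic in $T$. Without forgetting, it does so permanently with positive probability. *Adding up Thompson draws removes most of their exploration.*

## 1 Introduction

LLM agents keep many capabilities in skill libraries, and only part of a library fits in the context window. Choosing that part is a learning problem, because the value of a skill is observed only when it is loaded.

SkillSmith (Wei et al., 2026) addresses this problem with two standard tools. A Gaussian posterior with forgetting estimates skill effects, and Hedge (Freund and Schapire, 1997) moves context toward skills whose Thompson draws look good. Wei et al. analyze each half. Small Hedge steps with exact fitness increase modeled utility (their Theorem A.4). Without forgetting, posterior draws are consistent when episodes are i.i.d. and every effect is exposed (their Proposition A.6). They claim no guarantee for the combined loop.

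In that loop, however, the shares determine exposure. One might hope that Thompson sampling supplies enough exposure, as it does in bandit problems. Three effects stand in the way.

① **Hedge averages the draws.** An unloaded skill has a frozen estimate, and its log-weight accumulates draws centered on that estimate. Without forgetting, a pessimistic estimate produces a deficit of order $s$ after $s$ rounds, against noise of order $\sqrt s$.

② **Forgetting barely compensates.** Adding $\xi$ to the posterior variance in each round raises the accumulated noise to about $s\sqrt{\xi/2}$. This only matches the order of the deficit. The skill returns, but its waiting time has a heavy tail.

③ **Single outliers decide the outcome.** A returning skill has forgotten its history. One very low reading can evict it again, for longer than the entire horizon.

**Contributions.** ① For two skills and one slot, in the Gaussian setting of Section 2, we prove matching upper and lower bounds on regret, including the constant in the exponent. ② For arbitrary libraries under the main-effects loop, we show that every maximal feasible set can capture the window. ③ We show that nearly linear regret persists for binary scores when forgetting is slow. Under Gaussian scores and forgetting, retirement eventually removes every skill.

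## 2 Problem Setup

### 2.1 One Loop

Skill $i\in\{1,\dots,n\}$ has cost $0<c_i\le C$ and true effect $u_i$, and the true interactions vanish. Shares $y_0,\dots,y_n$ sum to one, where $y_0$ is slack and all skill shares start positive. With $r_i=C/c_i$, activation and utility are
$$p_i=1-e^{-r_iy_i},\qquad U(y)=\sum_iu_ip_i.$$
The posterior of $u_i$ is $\mathcal N(m_i,v_i)$, initially $\mathcal N(0,\tau_u^2)$. Fix $\eta,\sigma,\tau_u>0$ and $\xi,\tau_\beta\ge0$. Each round has five steps and uses fresh independent noise.

1. **Retrieve.** Rank skills by $\log p_i$ plus a similarity bonus from a fixed bounded sequence, with a fixed rule for ties. Load them greedily within budget $C$, giving a set $R_t$.
2. **Forget.** Set $v_i\gets v_i+\xi$ for all $i$.
3. **Observe.** For $i\in R_t$, read $X\sim\mathcal N(u_i,\sigma^2)$. With gain $g=v_i/(v_i+\sigma^2)$, set $m_i\gets(1-g)m_i+gX$ and $v_i\gets g\sigma^2$.
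4. **Draw.** Sample all $\tilde u_i\sim\mathcal N(m_i,v_i)$ and $\tilde\beta_{ij}=\tilde\beta_{ji}\sim\mathcal N(0,\tau_\beta^2)$.
5. **Reallocate.** Multiply $y_i$ by $e^{\eta\tilde f_i}$ and normalize, where $\tilde f_0=0$ and
$$\tilde f_i=r_ie^{-r_iy_i}\Big(\tilde u_i+\sum_{j\ne i}\tilde\beta_{ij}p_j\Big).$$

**Relation to SkillSmith.** Suppose no two skills fit together. The loop is then Algorithm 2 of Wei et al. with a fixed library, retirement off, and masking probability $1/2$. We take their Gaussian working model to be true, with known intercept and variance $\omega^2$. Subtracting the intercept and dividing by the centered feature $\pm1/2$ gives a reading with $\sigma^2=4\omega^2$. A minibatch that retrieves the same skill divides this variance by its size. Pairs are never retrieved together, so they keep their prior.

When several skills fit, the loop is a simplification. Each loaded skill gets its own reading, and pair effects are neither fitted nor used in ranking.

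### 2.2 Two Skills, One Slot

The *two-skill instance* has $r_1=r_2=r\in[1,2)$, no similarity bonus, $y_0=0$, and $u_1>u_2$. The skill with the larger share is loaded. Let $W_T$ count the rounds $t\le T$ that load skill 2. The regret is $(u_1-u_2)\,\mathbb E W_T$.

If $u_2>0$, the utility is concave. The replicator flow with true fitness then leaves the region $y_2\ge y_1$ in finite time and never returns. Statistically, the instance is an ordinary Gaussian bandit, for which $O(\log T)$ mistakes are achievable (Lai and Robbins, 1985).

## 3 Skill Starvation

### 3.1 Closing the Loop: The Exact Rate

**Theorem 3.1 (two-skill regret).** In the two-skill instance with $\xi>0$, put $\ell=\log\log T$ and
$$\chi=\frac{(1+e^{-r})(u_1-u_2)\sqrt\xi}{\sigma^2}.$$
As $T\to\infty$ with all other parameters fixed,
$$\mathbb E W_T=T\exp\!\big(-\chi\sqrt\ell+O(\ell^{1/4})\big).$$
Moreover, with probability at least $\exp(-\chi\sqrt\ell-O(\ell^{1/4}))$, skill 2 is loaded in every round between $T^{4/5}$ and $T$.

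The proof, in Appendices A.1–A.5, describes a race. A skill stays out for $T$ rounds once its frozen estimate lies about $\sqrt{\xi\ell}$ below $e^{-r}$ times its rival's effect. The skills alternate until one receives a reading that low. Such a reading is more likely for the worse skill, but only by a factor of about $e^{\chi\sqrt\ell}$.

**Iteration budget.** Let $T_\delta$ be the horizon from which $\mathbb EW_T\le\delta T$ always holds. Inverting the theorem gives
$$T_\delta=\exp\exp\!\big((\chi^{-2}+o(1))\log^2(1/\delta)\big)\qquad(\delta\to0).$$

**Modeled utility.** If $u_2>0$, then $U$ is bounded away from its maximum $U^\star$ on $\{y_2\ge y_1\}$. The shares used in round $T$ therefore satisfy
$$U^\star-\mathbb E\,U(y^{(T)})\ge\exp\!\big(-\chi\sqrt\ell-O(\ell^{1/4})\big).$$
Thus the ascent and consistency results cannot be combined into a rate $O((\log T)^{-a})$ for any $a>0$, however small the fixed step size.

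### 3.2 Capturing the Window: General Libraries

**Theorem 3.2 (capture).** Consider the loop of Section 2.1 with any $n$, costs, slack share, and $\xi\ge0$. Let $R$ be any inclusion-maximal set of cost at most $C$. There are $c,K>0$, depending on the fixed parameters, such that for all $T\ge n+2$,
$$\Pr(R_t=R\text{ for all }n+2\le t\le T)\ge c\,(\log T)^{-K\xi}.$$
If $\xi=0$, then with positive probability $R$ is loaded forever from round $n+2$.

The set $R$ may be the worst maximal set. Appendix A.6 gives the proof.

### 3.3 Varying the Model: Binary Scores and Retirement

Theorem 3.1 uses unbounded readings. Binary task scores with baseline $1/2$ instead give readings in $\{-1,1\}$.

**Proposition 3.3 (binary scores).** In the two-skill instance, let readings take values $\pm1$ with means $u_i\in(-1,1)$, and keep the same updates. For $0<\xi\le1/100$,
$$\mathbb EW_T=\Omega(T^{1-\alpha}),\qquad\alpha=2e^{-1/(100\xi)}.$$

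**Proposition 3.4 (retirement).** In the Gaussian loop with $\xi>0$, remove a skill after any round in which its posterior probability of positive fitness is below a fixed threshold in $(0,1)$. Almost surely, every skill is eventually removed.

Both propositions are proved in Appendix A.7.

## 4 Conclusion and Limitations

Allocation ascent and consistent estimation each hold under the assumptions of Wei et al. When allocation controls exposure, their combination can have regret $T^{1-o(1)}$ with only two skills. For the two-skill instance, we have determined the leading term of the $o(1)$.

**Limitations.** The exact rate is proved only for the two-skill instance. Theorem 3.2 and Proposition 3.3 are lower bounds that we do not claim to be tight. An expansion in $\log\log T$ rules out convergence guarantees but gives no numerical prediction at practical horizons. We do not analyze horizon-dependent tuning, fitted interactions or intercepts, or edits to the library.

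## A Theoretical Analysis

Constants $c,K>0$ may change between lines. They depend on the fixed parameters, but not on $T$ or on the starting states in the lemmas.

We repeatedly use the following standard bound. Suppose increments are conditionally centered Gaussian, with conditional variances bounded by numbers summing to $v$. Then their partial sums ever exceed $x>0$ with probability at most $e^{-x^2/(2v)}$. We call $v$ a *variance proxy*.

### A.1 Setup and Tenures

Appendices A.1–A.5 concern the two-skill instance with $\xi>0$. Put
$$\theta=e^{-r},\qquad\lambda=\frac{\sigma^2}{\sigma^2+\xi}<1.$$

A *tenure* is a maximal run of rounds that load the same skill. Call that skill the incumbent $i$, and the other the rival $j$. Define the lead and the estimation errors by
$$L=\frac{\log(y_i/y_j)}{\eta r},\qquad d_k=u_k-m_k.$$
A tenure starts in a *state* $(i,L_0,d_1,d_2,v_1,v_2)$ with $L_0\ge0$ and $v_j\le\max(\sigma^2,\tau_u^2)$. These states form a Markov chain in which incumbents alternate.

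To analyze one tenure, continue the updates forever with $i$ loaded, and index rounds by age $s\ge1$. Almost surely, the actual tenure has length $H=\min\{s:L_s<0\}$, and the next starts with lead $|L_H|$.

**The incumbent's error.** Given the state, the gains $g_s$ are deterministic and satisfy $1-g_s\le\lambda$. Write the readings as $u_i+\sigma Z_s$. Then
$$d_i(s)=\lambda_sd_i+N_s,\qquad\lambda_s=\prod_{t\le s}(1-g_t)\le\lambda^s.$$
Here $N_s$ is a combination of the variables $-\sigma Z_t$, with weights in $[0,\lambda^{s-t}]$ that sum to $1-\lambda_s$. Hence
$$\operatorname{Var}N_s\le(1-\lambda_s)^2\sigma^2,\qquad
\sum_{s\le t}|N_s|\le K\sum_{s\le t}|Z_s|,\qquad
\operatorname{Var}\sum_{s\le t}N_s\le Kt.\tag{1}$$

**The lead.** Let $a=e^{-ry_i}$ and $b=e^{-ry_j}$. Both are functions of $L_{s-1}$ with values in $[\theta,1]$. The Hedge update gives
$$L_s-L_{s-1}=a\tilde u_i-b\tilde u_j+(a-b)\tilde\beta
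=am_i(s)-bm_j+\nu_sG_s.\tag{2}$$
The $G_s$ are independent standard normals, independent of the $Z$'s. The scale $\nu_s$ is determined by the state, $s$, and $L_{s-1}$, and
$$\theta^2\xi s\le\nu_s^2\le\xi s+K.$$

**Linearization.** As the lead grows, $(a,b)$ approaches $(\theta,1)$ exponentially. Let $S_t$ be the sum of the first $t$ increments with these limits substituted. Then
$$S_t=Dt-\theta\sum_{s\le t}d_i(s)+M_t,\qquad D=\theta u_i-m_j.\tag{3}$$
We call $D$ the *depth*. The process $M$ is independent of the $Z$'s. It has independent centered Gaussian increments with variances in $[\xi s,\xi s+K]$.

With $V_s=|\tilde u_i|+|\tilde u_j|+|\tilde\beta|$ at age $s$, we have
$$|L_s-L_{s-1}|\le V_s,\qquad
|(L_s-L_{s-1})-(S_s-S_{s-1})|\le KV_se^{-cL_{s-1}}.\tag{4}$$

### A.2 Errors at Eviction

A long tenure contains many extreme estimates. The next lemma shows that eviction does not select them.

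**Lemma A.1 (eviction error).** From every state, and for every $z\ge1$,
$$\Pr\big(H<\infty,\ |d_i(H)|>z+\lambda(|d_i|-z)^+\big)\le Kz^5e^{-z^2/(2\sigma^2)}.$$

*Proof.* Let $E_s=\{|N_s|>(1-\lambda_s)z\}$. The event in the lemma implies $E_H$. By (1), $\Pr(E_s)\le2e^{-z^2/(2\sigma^2)}$, so a union bound handles $H\le z^5$.

For later ages, condition on the leads alone, through $\mathcal G_s=\sigma(L_0,\dots,L_s)$. By (2), the $s$th increment is $-aN_s+\nu_sG_s$ plus a $\mathcal G_{s-1}$-measurable term. The coefficients $a,\nu_s$ are also $\mathcal G_{s-1}$-measurable. Gaussian conditioning and induction show that $N_s$ is Gaussian given either $\mathcal G_{s-1}$ or $\mathcal G_s$, with variance at most $\operatorname{Var}N_s$.

Put $\hat N_s=\mathbb E[N_s\mid\mathcal G_s]$ and $P_s=\operatorname{Var}(N_s\mid\mathcal G_{s-1})\le\sigma^2$. The conditioning formula gives
$$\hat N_s=(1-g_s)\hat N_{s-1}+\frac{aP_s}{\sqrt{a^2P_s+\nu_s^2}}\,\zeta_s,$$
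where $\zeta_s$ is standard normal given $\mathcal G_{s-1}$. The coefficient of $\zeta_s$ is at most $K/\sqrt s$. Thus $\hat N_s$ has variance proxy
$$K\sum_{t\le s}\lambda^{2(s-t)}/t\le K/s.$$

If $|\hat N_s|\le(1-\lambda)/z$, then
$$\Pr(E_s\mid\mathcal G_s)\le2e^{-(z-1/z)^2/(2\sigma^2)}\le Ke^{-z^2/(2\sigma^2)}.$$
The events $\{H=s\}\in\mathcal G_s$ are disjoint, so
$$\sum_{s>z^5}\Pr(H=s,E_s)\le Ke^{-z^2/(2\sigma^2)}+\sum_{s>z^5}2e^{-cs/z^2}.$$
The last sum is at most $Kz^2e^{-cz^3}$, which is within the claimed bound. ∎

### A.3 Release and Recurrence

For a real parameter $\ell$, write
$$T=\exp(e^\ell),\qquad\Delta=\sqrt{\xi\ell},\qquad\varepsilon=\Delta^{-1/2}.$$
The remaining lemmas hold for all sufficiently large $\ell$.

**Lemma A.2 (release).** Suppose $|d_1|,|d_2|\le2\Delta$.

(a) $\Pr(H\le T,\ |L_H|>T^{3/5})\le e^{-c\ell^2}$.

(b) If also $L_0\le T^{2/3}$ and $D\le\Delta-\varepsilon$, then $\Pr(H>T^{3/4})\le e^{-c\ell^2}$.

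*Proof.* The three draws in $V_s$ have means $O(\Delta)$ and variances at most $Ks$. Since $|L_H|\le V_H$, the probability in (a) is at most $KTe^{-cT^{1/5}}$.

For (b), set $t_k=\lceil T^{2/3}\rceil\lceil\ell^3\rceil^k$. The number of intervals $[t_k,t_{k+1}]$ ending by $T^{3/4}$ lies between $ce^\ell/\log\ell$ and $e^\ell$. Call $t_k$ *ready* if $L_{t_k}\le\ell t_k$ and $|d_i(t_k)|\le\ell$. By (1) and (2),
$$L_t\le L_0+K\Delta t+K\sum_{s\le t}|Z_s|+\sum_{s\le t}\nu_sG_s.$$
The last sum has variance proxy $Kt^2$. Each $t_k$ is therefore ready except with probability $e^{-c\ell^2}$.

Condition on the full history at a ready $t_k$, and put $t=t_{k+1}-1$. By (3), $S_t-S_{t_k}$ is Gaussian. Its mean is at most $(\Delta-\varepsilon)t+K\ell$, and its variance is at least $\xi(t^2-t_k^2)/2$. With $\bar\Phi$ the standard normal tail,
$$\Pr(S_t-S_{t_k}\le-\ell t_k)\ge\bar\Phi\big((\Delta-\varepsilon/2)\sqrt{2/\xi}\big)\ge2e^{-\ell+\sqrt\Delta/(2\xi)}.$$
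Also, except with conditional probability $Ke^{-ct_k}$, we have $V_s\le s$ and $|d_i(s)|\le\sqrt s$ for all $s>t_k$.

When both events hold, $L_s\le\sqrt s$ for some $s\in[t_k,t]$. Otherwise the errors in (4) would sum to at most one, giving the contradiction $L_t\le1$.

Stop at the first $s\in[t_k,t]$ with $L_s\le\sqrt s$ and $|d_i(s)|\le\sqrt s$. The next increment is conditionally Gaussian, with mean $O(\sqrt s)$ and variance at least $\theta^2\xi s$. It makes the lead negative with probability at least $c$.

Thus each ready interval produces a negative lead with conditional probability at least $ce^{-\ell+\sqrt\Delta/(2\xi)}$. It follows that
$$\Pr(H>T^{3/4})\le e^{\ell-c\ell^2}+\exp\!\big(-ce^{\sqrt\Delta/(2\xi)}/\log\ell\big),$$
which proves (b). ∎

Let $\mathcal K_\ell$ be the set of states with $|d_1|,|d_2|\le\Delta/2$ and $L_0\le T^{2/3}$. These states have $D\le\Delta/2+K$, so Lemma A.2 applies to them. Every state belongs to $\mathcal K_\ell$ for all large $\ell$. Hence every tenure is almost surely finite.

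**Lemma A.3 (recurrence).** There is a constant $\ell_0$ with the following property. For each $\ell\ge\ell_0$ there is an even $h\le K\ell$ such that, from any state in $\mathcal K_\ell$, the state after $h$ tenures lies in $\mathcal K_{\ell_0}$ with probability at least $1/2$.

*Proof.* Apply Lemma A.2, and apply Lemma A.1 with $z=\Delta/4$. Except with probability $e^{-c\ell}$, a tenure from $\mathcal K_\ell$ ends with
$$|L_H|\le T^{3/5}\le\exp\!\big(\tfrac23e^{\ell-0.1}\big),\qquad
|d_i(H)|\le\frac{(1+\lambda)\Delta}{4}\le\tfrac12\sqrt{\xi(\ell-0.1)}.$$
The rival's error is unchanged. Two such tenures therefore lead to $\mathcal K_{\ell-0.1}$.

Repeat this step $\lceil10(\ell-\ell_0)\rceil$ times. The total failure probability is at most $\sum_{k\ge0}2e^{-c(\ell_0+k/10)}$, which is below $1/2$ for large $\ell_0$. ∎

### A.4 Creating a Long Tenure

**Lemma A.4 (holding).** If $L_0\ge\theta\Delta/2$, $|d_i|\le\Delta^{0.9}$, and $\Delta+\varepsilon\le D\le2\Delta$, then $\Pr(H>T)\ge1/2$.

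*Proof.* Each of the following events has probability $1-o(1)$, uniformly over these states.

1. *For all $s$, $V_s\le\ell s$.* The failure probability is at most $\sum_sKe^{-c\ell^2s}$.

2. *For all $t$, $|\sum_{s\le t}N_s|\le\Delta^{0.9}+\varepsilon t/4$.* By (1), the failure probability is at most $\sum_t2e^{-c\Delta^{0.4}-ct/\Delta}$.

3. *For all $t\le T$, $M_t\ge-(\Delta+\varepsilon/2)t$.* Ages $t\le\Delta^2$ contribute at most $\Delta^2e^{-c\Delta^2}$ to the failure probability. Cover the other ages by $K\Delta^2e^\ell$ intervals $[x,(1+\Delta^{-2})x]$ with $x\ge\Delta^2$. On such an interval, $\operatorname{Var}M_t\le\frac12\xi x^2(1+K\Delta^{-2})$. The maximal inequality bounds its contribution by
$$\exp\!\Big(-\frac{(\Delta+\varepsilon/2)^2}{\xi(1+K\Delta^{-2})}\Big)\le Ke^{-\ell-\sqrt\Delta/\xi}.$$

On these events, (3) and the inequality $\sqrt t\le\varepsilon t/4+1/\varepsilon$ give $S_t\ge\sqrt t-K\Delta^{0.9}$ for $t\le T$.

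We now prove $L_t\ge\sqrt\Delta+\sqrt t$ by induction. It holds at age zero. If it holds before age $t$, the errors in (4) sum to at most
$$K\ell e^{-c\sqrt\Delta}\sum_{s\ge1}se^{-c\sqrt{s-1}}\le1.$$
Hence $L_t\ge\theta\Delta/2+S_t-1\ge\sqrt\Delta+\sqrt t$. ∎

For $\{i,j\}=\{1,2\}$, define
$$x_j=\Delta+u_j-\theta u_i,\qquad q_j=e^{-x_j^2/(2\sigma^2)}.$$
When $j$ is the rival, $D=\Delta+d_j-x_j$. Since $x_1-x_2=(1+\theta)(u_1-u_2)$,
$$q_1/q_2=\exp\!\big(-\chi\sqrt\ell+O(1)\big).\tag{5}$$

**Lemma A.5 (one bad reading).** Start in $\mathcal K_{\ell_0}$ with incumbent $i$ and rival $j$. With probability at least $q_je^{-K\sqrt\Delta}$, the next three tenures have lengths at most $\Delta^2$, exactly one, and more than $T$, respectively.

*Proof.* **The rival forgets.** Put $s_0=\lceil\Delta^{7/4}\rceil$ and $B=\log\Delta$, and let
$$E=\{s_0<H\le2s_0,\ \ |L_H|\le\Delta^{0.9},\ \ |d_i(H)|\le\Delta^{0.9}\}.$$
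Define a law $Q$ by shifting each $G_s$ in (2). Given the past and $Z_s$, the shifted increment has mean $B$ for $s\le s_0$ and mean $-4B$ for $s_0<s\le2s_0$.

The readings keep their law, so $\mathbb E_Qm_i(s)^2\le K$. The relative entropy of $Q$ with respect to the original law is therefore
$$\mathrm{KL}\le K\sum_{s\le2s_0}B^2/s\le K\log^3\Delta.$$

Under $Q$, the accumulated noise at age $t$ has variance proxy $Kt^2$. Except with probability $Ks_0e^{-cB^2}=o(1)$, its absolute value is at most $Bt/2$ for every $t\le2s_0$. This forces $s_0<H\le2s_0$.

Up to age $2s_0$, each increment has conditional standard deviation $O(\Delta^{7/8})$. So with probability $1-o(1)$, all increments and all errors $d_i(s)$ are at most $\Delta^{0.9}$ in absolute value. Thus $Q(E)\ge1/2$. The entropy inequality
$$Q(E)\log\frac1{\Pr(E)}\le\mathrm{KL}+\log2$$
now gives $\Pr(E)\ge e^{-K\log^3\Delta}$.

**The rival receives an outlier.** On $E$, skill $j$ returns with variance at least $\xi s_0$, so its gain satisfies $1-g\le K\Delta^{-7/4}$. With probability at least $q_je^{-K\sqrt\Delta}$, its first reading satisfies
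$$u_j-X\in[x_j+2\varepsilon,\ x_j+2\varepsilon+1].$$
Its new error differs from $u_j-X$ by at most $K\Delta^{-3/4}<\varepsilon$. Hence $d_j\in[x_j+\varepsilon,x_j+2]$ and $m_j=-\Delta+O(1)$.

Apply (2) with the roles exchanged. With probability $1/2$ its noise term is nonpositive. The lead of $j$ then falls to at most $K\Delta^{0.9}-\theta\Delta\le-\theta\Delta/2$, so this tenure lasts one round.

**The incumbent holds.** The third tenure starts in a state covered by Lemma A.4. Multiplying the probabilities proves the claim. ∎

### A.5 Proof of Theorem 3.1

Take $h=O(\ell)$ from Lemma A.3 at level $16\ell$. The set $\mathcal K_{16\ell}$ contains every state with $|d_1|,|d_2|\le2\Delta$ and $L_0\le T^{2/3}$. Both $q_1$ and $q_2$ are $e^{-\Theta(\ell)}$. Their reciprocals are thus polylogarithmic in $T$, and the errors $e^{-c\ell^2}$ are negligible beside them.

**Lower bound.** Call a state *shallow* if $L_0\le T^{2/3}$ and $|d_k|\le x_k-\varepsilon$ for $k=1,2$. The initial state is shallow for large $T$. Call a tenure *regular* if it lasts at most $T^{3/4}$ rounds and ends in a shallow state.

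Apply Lemma A.2, and apply Lemma A.1 with $z=x_i-\varepsilon$. A tenure from a shallow state is irregular with probability at most
$$\bar q=q_2e^{K\sqrt\Delta}.$$
Let $n_*=\lfloor1/(8\bar q)\rfloor$, which is much larger than $h$. The first $n_*$ tenures are all regular with probability at least $7/8$.

Fix $k$ with $h\le k\le n_*$, and apply Lemma A.3 after tenure $k-h$. With probability at least $7/16-1/8>1/4$, the first $k$ tenures are regular and the resulting state lies in $\mathcal K_{\ell_0}$. Because incumbents alternate, skill 2 is the next incumbent for at least $n_*/3$ such values of $k$.

For each of these values, append the event of Lemma A.5 with $j=1$. The resulting events are disjoint, since $k+3$ is the index of the first tenure longer than $T$. That tenure loads skill 2 and begins by round
$$n_*T^{3/4}+\Delta^2+2\le T^{4/5}.$$
The total probability is at least
$$cn_*q_1e^{-K\sqrt\Delta}\ge(q_1/q_2)\,e^{-O(\sqrt\Delta)}.$$
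By (5), this proves the probability statement and the lower bound on $\mathbb EW_T$.

**Upper bound.** Call a state *tame* if $L_0\le T^{2/3}$ and $|d_1|,|d_2|\le x_1-\varepsilon$. Call a tenure *exceptional* if either of the following holds:

- it ends within $T$ rounds in a state that is not tame;
- it loads skill 2 for more than $T^{3/4}$ rounds.

By Lemmas A.1 and A.2, a tenure from a tame state is exceptional with probability at most $q_1e^{K\sqrt\Delta}$.

Let $J$ be the index of the first tenure that is exceptional or longer than $T$. The first $J$ tenures all start in tame states. From a tame state with incumbent 1, Lemmas A.3 and A.5 show that one of the next $h+4$ tenures is longer than $T$ with probability at least $q_2e^{-K\sqrt\Delta}$. Since $h+4$ is even, this applies to successive blocks of tenures. Therefore
$$\mathbb EJ\le e^{O(\sqrt\Delta)}/q_2.$$

Tenure $J$ is exceptional with probability at most
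$$\sum_{k\ge1}\Pr(J\ge k)\,q_1e^{K\sqrt\Delta}=q_1e^{K\sqrt\Delta}\,\mathbb EJ.$$
Otherwise it loads skill 1 and extends beyond round $T$, so $W_T\le JT^{3/4}$. Hence
$$\mathbb EW_T\le\big(T^{3/4}+Tq_1e^{K\sqrt\Delta}\big)\mathbb EJ\le T\,(q_1/q_2)\,e^{O(\sqrt\Delta)}.$$
Equation (5) and $\sqrt\Delta=O(\ell^{1/4})$ complete the proof. ∎

### A.6 Proof of Theorem 3.2

Write $y_i\propto e^{w_i}$, so that each round adds $\eta\tilde f_i$ to $w_i$. The factors $r_ie^{-r_iy_i}$ lie in a fixed interval $[\phi_-,\phi_+]\subset(0,\infty)$. Also, $p_i/y_i$ is bounded above and away from zero. Hence $i$ outranks $j$ whenever $w_i-w_j$ exceeds a fixed constant. Let $x\ge1$ exceed that constant.

**Preparation.** Impose the following conditions in the first $n+1$ rounds.

- All pair draws lie in $[-1,1]$.
- Each reading puts $m_i$ in $[0,1]$ if $i\in R$, and in $[-x-1,-x]$ otherwise.
- After round $t\le n$, skill $t$ has weight in $[x,x+1]$, and all other skills have weights in $[-1,0]$.
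- After round $n+1$, the skills in $R$ have weights in $[x,x+1]$, and all other skills have weights in $[-1,0]$.

The third condition loads skill $t$ in round $t+1$, so every skill is read. The first condition has fixed positive probability.

Each remaining requirement places a Gaussian in an interval of length at least $c$, within distance $Kx$ of its mean. There are $O(n^2)$ such requirements, and the variances lie in a fixed compact subset of $(0,\infty)$. Preparation therefore succeeds with probability at least $e^{-Kx^2}$.

**Persistence.** Continue the process with $R$ held in the window. For $i\in R$ and $j\notin R$, after $t$ further rounds,
$$w_i-w_j\ge x+\eta\Big(\phi_-xt-\phi_+\sum_{s\le t}|m_i(s)|-|M_t^{ij}|\Big),$$
where $M^{ij}_t$ is a martingale with variance proxy $K(t+\xi t^2)$.

With $Z_l$ the standardized reading noises of skill $i$,
$$\frac1t\sum_{s\le t}|m_i(s)|\le K+K\sup_{s\ge1}\frac1s\sum_{l\le s}|Z_l|.$$
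For $\xi>0$ this follows as in (1). For $\xi=0$ it holds because $m_i(s)$ is a convex combination of its starting value and the sample mean. The supremum is almost surely finite, and its law does not depend on $x$. For large $x$, the terms $\phi_+\sum_{s\le t}|m_i(s)|$ are therefore at most $\phi_-xt/2$ for all $i\in R$ and all $t$, with probability at least $3/4$.

Dividing time into dyadic blocks, the probability that $|M_t^{ij}|>\phi_-xt/2$ for some pair and some $t\le T$ is at most
$$2n^2\sum_{0\le k\le\log_2T}\exp\!\Big(-\frac{cx^2}{2^{-k}+\xi}\Big).$$
This is below $1/4$ when $x^2=K_0(1+\xi\log\log T)$ with $K_0$ large.

With probability at least $1/2$, all of $R$ thus outranks every other skill through round $T$. By maximality, greedy retrieval loads exactly $R$, so the held process agrees with the actual one. The overall probability is at least
$$\tfrac12e^{-Kx^2}\ge c(\log T)^{-KK_0\xi}.$$
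For $\xi=0$, let $T\to\infty$. ∎

### A.7 Binary Scores and Retirement

*Proof of Proposition 3.3.* Equation (2) still holds, and both posterior means stay in $[-1,1]$. Suppose skill 2 is the incumbent and $m_1\le-0.9$. The drift in (2) is at least $0.9b-a$. Since $\theta\le1/e$, it is at least $1/2$ whenever the lead is at least some constant $L_*$.

Choose an integer $t_0\ge20L_*$ such that $\sum_{t<s\le2t}\nu_s^2\le2\xi t^2$ for all $t\ge t_0$. The increments have full support, and any finite run of readings equal to $-1$ has positive probability. So with positive probability, such a tenure begins at a fixed round and reaches age $t_0$ with lead at least $t_0/4$.

Suppose $L_t\ge t/4$ at an age $t\ge t_0$. With conditional probability at least $1-e^{-1/(100\xi)}$, the noise accumulated over the next $t$ rounds never falls below $-t/5$. The lead then stays at least $t/20\ge L_*$, and $L_{2t}\ge2t/4$.

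Iterating over at most $1+\log_2T$ doublings, the tenure survives to age $T$ with probability at least
$$c\big(1-e^{-1/(100\xi)}\big)^{\log_2T}\ge cT^{-\alpha}.$$
On this event, $W_T\ge T-K$. ∎

*Proof of Proposition 3.4.* Just after a reading, the posterior of skill $i$'s fitness is a positive multiple of a Gaussian with mean $m_i$ and variance at most $\sigma^2+n\tau_\beta^2$. The skill is therefore removed if $m_i<-K$.

Along its successive readings, $|m_i^{\rm new}|\le\lambda|m_i|+|X|$. Hence $\mathbb E|m_i|$ stays bounded along readings, with the value taken to be zero once readings stop. By Fatou's lemma, a skill that is read infinitely often almost surely has $|m_i|\le B$ before infinitely many readings, for some integer $B$.

The gain is at least $1-\lambda$, so each such reading removes the skill with conditional probability at least some $c_B>0$. By the conditional Borel–Cantelli lemma, no skill is read infinitely often. Every round reads a skill while one remains, so the library becomes empty. ∎

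## B Related Work

**Skill allocation.** The activation map, fitness, Hedge update, forgetting rule, and retirement test come from Wei et al. (2026). They note that their guarantees do not ensure improvement under sampled updates. Our results are consistent with their theorems and quantify the loss when retrieval controls the data.

**Thompson sampling and failures of exploration.** Playing the largest current draw attains the Lai–Robbins rate for one-dimensional exponential families under the Jeffreys prior (Korda et al., 2013). Granmo and Berg (2010) combine posterior sampling with Kalman forgetting. The persistence of pessimistic estimates is the hot stove effect of Denrell and March (2001). Banihashem et al. (2023) prove learning failures for greedy and other myopic rules, and Phan et al. (2019) obtain linear regret from approximate posteriors. The case $\xi=0$ of Theorem 3.2 is a failure of this known kind. In Theorem 3.1, by contrast, each skill returns infinitely often and expected regret is sublinear. We know of no earlier regret bound for this loop.

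**Slow multiplicative weights.** Anagnostides et al. (2026) prove exponential lower bounds for follow the regularized leader in potential games, and doubly exponential bounds for fictitious play. Their constructions also exploit accumulated deficits, using exact payoffs and games of growing size. Here the instance has two skills, and the delay comes from estimation. Neither result implies the other.

**Moving boundaries and traps.** When time is measured by accumulated variance, the walk in (3) faces a square-root boundary, whose power-law exit times were studied by Breiman (1967). Long-run behavior dominated by the deepest trap is familiar from Bouchaud (1992) and from Croydon and Muirhead (2015). Lemma A.1 uses conditionally Gaussian filtering (Liptser and Shiryaev, 2001), and Lemmas A.2 and A.4 use the block arguments behind the law of the iterated logarithm. In our setting the learner's own readings generate the traps, so the depth of a trap depends on when eviction occurs. Lemmas A.1 and A.5 control that dependence and yield the constant $\chi$.
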